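# Right Half-Plane Zeros of Controlled Timoshenko Beams with a Collocated Curvature Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns a simply supported uniform beam that is driven by a damped spring–mass actuator and observed by a curvature sensor at the same point. The Euler–Bernoulli model of this system is minimum phase. The Timoshenko model with the mechanical curvature output and wave speeds $c_1<c_2$ is shown to be non-minimum phase whenever the beam is long enough. As the length grows, with the cross-section, material and relative actuator position fixed, the right half-plane zeros begin at the cutoff frequency. The sum of their real parts in any bounded frequency band has an explicit limit, which is independent of the actuator and its position. The all-pass factor converges to an explicit algebraic function. For a beam of fixed length satisfying a nonresonance condition, the sum over $0<\operatorname{Im}s\le T$ is asymptotic to $\frac{T}{2\pi}\log\frac{c_2+c_1}{c_2-c_1}$.

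## 1 Introduction

Models of flexible structures are commonly compared through their modal frequencies and magnitude Bode plots. For control design the zeros matter as well. A zero in the right half-plane rules out stable causal inversion and adds a phase lag that the magnitude plot does not show. In beams such zeros are usually associated with a separation between the actuator and the sensor [1], whereas a collocated force–velocity pair has a positive real transfer function [2].

Zuyev and Kalosha [3] computed the transfer functions of simply supported Euler–Bernoulli and Timoshenko beams carrying a shaker, with displacement and curvature outputs. For a collocated sensor they found close agreement of the magnitude plots at low frequencies. Of the two notions of curvature available for the Timoshenko beam [4], they chose the mechanical curvature $\psi'$ over the geometric curvature $w''$. Their subsequent work [5] treats model reduction and the undamped mode at the cutoff frequency $\omega_c$, where the second spectrum [6] begins. Neither paper analyzes the zeros. The closest qualitative result known to us is due to Guiver and Opmeer [7]: a non-dissipative boundary feedback that stabilizes an Euler–Bernoulli beam destabilizes a Timoshenko beam.

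We ask whether the collocated curvature sensor of [3] is minimum phase and, if it is not, how large the defect is. In Section 2 we reduce the question to the zeros of a function that does not involve the mass, spring or damper. Section 3 describes this function for long beams.

Section 4 contains the main results, Propositions 3 and 4. Suppose that the shear wave speed $c_1$ is less than the longitudinal wave speed $c_2$, and let $s_j$ be the right half-plane zeros for the mechanical curvature output. When the length tends to infinity, with the cross-section, material and relative actuator position fixed,

$$
\sum_{\omega_1\le \operatorname{Im}s_j\le\omega_2}\operatorname{Re}s_j\;\longrightarrow\;\frac1{2\pi}\int_{\omega_1}^{\omega_2}\operatorname{artanh}\left(\frac{2c_1c_2}{c_1^2+c_2^2}\sqrt{1-\frac{\omega_c^2}{\omega^2}}\right)\mathrm d\omega,\qquad \omega_c\le\omega_1<\omega_2<\infty .
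$$

We also find the limit of the all-pass factor, and a high-frequency law for nonresonant beams of fixed length. In Section 5 we show that the Euler–Bernoulli model has no right half-plane zeros and that the geometric curvature of the Timoshenko beam has exactly one. Section 6 evaluates the formulas for the beam of [3].

The source of the effect is that the two Timoshenko spectra enter the mechanical curvature with residues of opposite signs. Our analysis uses several known ideas. The relation between zeros and logarithmic means goes back to Jensen and, for almost periodic functions, to Jessen and Tornehave [8]. Logarithmic means of vibration responses were studied by Skudrzyk [9], and statistical models of non-minimum-phase zeros in acoustics by Tohyama, Lyon and Koike [10]. The Cauchy distribution of the boundary values of Herglotz functions is discussed in [11].

## 2 Transfer Functions of a Timoshenko Beam with a Collocated Sensor

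We use the model of [3]. The displacement $w$ and the rotation angle $\psi$ of a beam of length $\ell$ satisfy

$$
\rho\ddot w-K(w''-\psi')=0,\qquad I_\rho\ddot\psi-EI\psi''-K(w'-\psi)=0,\qquad x\ne\ell_0, \tag{1}
$$

with $w=\psi'=0$ at $x=0$ and $x=\ell$. The functions $w,\psi,\psi'$ are continuous at $\ell_0\in(0,\ell)$, and

$$
K\big(w'(\ell_0-0,t)-w'(\ell_0+0,t)\big)=F_0-(m\ddot w+d\dot w+\varkappa w)\big|_{x=\ell_0}. \tag{2}
$$

Here $F_0$ is the control force, and $m,d,\varkappa\ge0$ are the mass, damping and stiffness of the shaker. Further, $\rho=\rho_0A$, $I_\rho=\rho_0I$ and $K=kGA$, where $\rho_0$ is the density, $A$ and $I$ are the area and moment of inertia of the cross-section, $E$ and $G$ are the elastic moduli, and $k$ is the shear correction factor.

The wave speeds are $c_1=\sqrt{kG/\rho_0}$ and $c_2=\sqrt{E/\rho_0}$. **Throughout the paper we assume $c_1<c_2$.** For $k\le1$ this holds for every isotropic material with Poisson's ratio above $-1/2$. Put

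$$
\alpha=c_1^{-2},\quad \beta=c_2^{-2},\quad \gamma=\frac{\rho}{EI},\quad \xi=\frac{\ell_0}{\ell},\quad \omega_c^2=\frac K{I_\rho}=\frac{\gamma}{\alpha\beta},\quad \theta=\frac{2\sqrt{\alpha\beta}}{\alpha+\beta}=\frac{2c_1c_2}{c_1^2+c_2^2}.
$$

We write $s=\sigma+i\omega$ and $\mathbb C_+=\{\sigma>0\}$. A holomorphic function $F$ in $\mathbb C_+$ is called *minimum phase*, or *outer*, if

$$
\log|F(s)|=\int_{\mathbb R}\mathcal P(s,y)\log|F(iy)|\,\mathrm dy,\qquad \mathcal P(s,y)=\frac{\operatorname{Re}s}{\pi|s-iy|^2}.
$$

Such a function has no zeros in $\mathbb C_+$, and its magnitude Bode plot determines it up to a unimodular constant. Functions with positive real part are outer, as are products and quotients of outer functions [12, Ch. II].

**Modal representation.** Let $H_1$ and $H_2$ be the transfer functions from $F_0$ to $w(\ell_0,t)$ and to $\psi'(\ell_0,t)$. For $s\in\mathbb C_+$ and zero initial data, let $W,\Psi,U$ be the Laplace transforms of $w,\psi,F_0$. The transform of the right-hand side of (2) is

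$$
f=U-Z(s)W(\ell_0,s),\qquad Z(s)=ms^2+ds+\varkappa .
$$

Set $\mu_n=(\pi n/\ell)^2$, $p_n=\frac2\ell\sin^2\pi n\xi$, and

$$
P(\mu,s)=(\mu+\alpha s^2)(\mu+\beta s^2)+\gamma s^2,\qquad r(\mu,s)=\frac{\mu+\beta s^2+\gamma/\alpha}{P(\mu,s)}.
$$

Integration by parts shows that the sine coefficients $W_n$ of $W$ and the cosine coefficients $\Psi_n$ of $\Psi$ satisfy

$$
(\rho s^2+K\mu_n)W_n-K\sqrt{\mu_n}\,\Psi_n=\tfrac2\ell f\sin\pi n\xi,\qquad (I_\rho s^2+EI\mu_n+K)\Psi_n=K\sqrt{\mu_n}\,W_n .
$$

The determinant of this system is $K\,EI\,P(\mu_n,s)$. The functions $W$ and $\Psi'$ are continuous and piecewise smooth, so their sine series converge at $\ell_0$. Hence $W(\ell_0,s)=g_1f$ and $\Psi'(\ell_0,s)=-gf/(EI)$, where

$$
g_1(s)=\frac1K\sum_{n\ge1}p_n\,r(\mu_n,s),\qquad g(s)=\sum_{n\ge1}\frac{p_n\mu_n}{P(\mu_n,s)}. \tag{3}
$$

The terms are $O(n^{-2})$ locally uniformly, so both functions are meromorphic in $\mathbb C$. Eliminating $f$ gives

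$$
H_1=\frac{g_1}{1+Zg_1},\qquad H_2=-\frac{g}{EI\,(1+Zg_1)}. \tag{4}
$$

For $\mu>0$, regard $P$ as a quadratic polynomial in $z=-s^2$. It is positive at $z=0$, and the identity

$$
P=(\mu+\alpha s^2)(\mu+\beta s^2+\gamma/\alpha)-\gamma\mu/\alpha \tag{5}
$$

shows that it is negative at the zero of the numerator of $r$. Its roots therefore satisfy $0<z_-(\mu)<z_+(\mu)$ and are separated by that zero. Consequently,

$$
r=\frac{b_-}{s^2+z_-}+\frac{b_+}{s^2+z_+},\qquad b_\pm>0,\quad b_-+b_+=\frac1\alpha, \tag{6}
$$

whereas

$$
\frac\mu P=\frac{\mu}{\alpha\beta(z_+-z_-)}\left(\frac1{s^2+z_-}-\frac1{s^2+z_+}\right). \tag{7}
$$

By (6), $sg_1$ has positive real part in $\mathbb C_+$. Since $\operatorname{Re}(Z/s)\ge0$, the function $1+Zg_1=sg_1\cdot\big((sg_1)^{-1}+Z/s\big)$ is outer.

**A zero-free region.** We have

$$
\operatorname{Im}P=\operatorname{Im}z\cdot\big(2\alpha\beta\operatorname{Re}z-\gamma-(\alpha+\beta)\mu\big).
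$$

If $\operatorname{Im}z\neq0$ and $\operatorname{Re}z\le\omega_c^2/2$, the imaginary parts of all nonzero terms of $g$ have the same strict sign. If $z<0$, these terms are positive. In both cases $g\ne0$.

**Closed form.** Write $P(\mu,s)=(\mu+\lambda_1^2)(\mu+\lambda_2^2)$. The Dirichlet Green function of $-\mathrm d^2/\mathrm dx^2+\lambda^2$ gives

$$
\sum_{n\ge1}\frac{p_n}{\mu_n+\lambda^2}=\frac{u(\ell\lambda)}{2\lambda},\qquad u(\zeta)=\frac{2\sinh\xi\zeta\,\sinh(1-\xi)\zeta}{\sinh\zeta}=\frac{2}{\coth\xi\zeta+\coth(1-\xi)\zeta}.
$$

Partial fractions in $\mu$ then yield, for $\lambda_1^2\ne\lambda_2^2$ and either choice of the sign of each $\lambda_j$,

$$
g(s)=\frac{\lambda_1u(\ell\lambda_1)-\lambda_2u(\ell\lambda_2)}{2(\lambda_1^2-\lambda_2^2)}. \tag{8}
$$

We have proved the following.

**Proposition 1.** *The function $H_1$ is minimum phase, and $H_2$ is the product of the function (8) and a minimum phase function. In particular, the zeros of $H_2$ in $\mathbb C_+$ do not depend on $m,d,\varkappa$. They lie in the region*

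$$
\omega^2>\sigma^2+\omega_c^2/2. \tag{9}
$$

From now on $s_j=\sigma_j+i\omega_j$ denote these zeros, repeated according to multiplicity. They occur in conjugate pairs.

## 3 Frequency Response of a Long Timoshenko Beam

In this section $\alpha,\beta,\xi$ are fixed and $\ell\to\infty$. We treat two regimes together:

- **(A)** $\gamma=\gamma_*>0$ is fixed.
- **(B)** $\gamma\ell^2$ is fixed, so that $\gamma\to\gamma_*=0$.

Regime (A) describes a long beam with a given cross-section. Regime (B) describes high frequencies for a given beam, because (3) implies

$$
g(Ts;\ell,\gamma)=T^{-1}g(s;T\ell,\gamma/T^2),\qquad T>0. \tag{10}
$$

In regime (B) we impose the *nonresonance condition*

$$
\frac{n_1\xi+n_2(1-\xi)}{c_1}\ne\frac{n_3\xi+n_4(1-\xi)}{c_2}\quad\text{for all integers } n_1,\dots,n_4\ge0,\text{ not all zero}. \tag{11}
$$

It says that a slow wave and a fast wave, travelling back and forth between the actuator and the supports, never return to the actuator simultaneously. For each $\xi$ it excludes countably many ratios $c_2/c_1$.

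An asterisk marks quantities evaluated at $\gamma_*$, and $\omega_*=\sqrt{\gamma_*/(\alpha\beta)}$. The constants $c,C>0$ are independent of all sufficiently large $\ell$.

**The limit in the open half-plane.** By (7), $g=g^--g^+$, where $sg^-$ and $sg^+$ have positive real parts in $\mathbb C_+$. The formulas for the sum and product of $z_\pm$ give

$$
\alpha\beta(z_+-z_-)\ge(\alpha-\beta)\mu,\qquad z_-\ge\frac{\mu^2}{\gamma+(\alpha+\beta)\mu}.
$$

Comparing the series with an integral, we get

$$
0<g^\pm(1)\le\frac{2}{\pi(\alpha-\beta)}\int_0^\infty\left(1+\frac{y^4}{\gamma+(\alpha+\beta)y^2}\right)^{-1}\mathrm dy\le C.
$$

Thus the functions $g$ form a locally bounded family in $\mathbb C_+$. Moreover, $|sg|^{1/2}$ has the harmonic majorant $\sqrt2\operatorname{Re}\big((sg^-)^{1/2}+(sg^+)^{1/2}\big)$. So $sg$, transferred conformally to the unit disc, belongs to the Hardy class $H^{1/2}$, and

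$$
\int_{\mathbb R}|\omega\, g(i\omega)|^{1/2}\,\mathcal P(1,\omega)\,\mathrm d\omega\le C. \tag{12}
$$

For large real $s$ we may take $\lambda_1>\lambda_2>0$, and then $u(\ell\lambda_j)\to1$. By (8) and Vitali's theorem, locally uniformly in $\mathbb C_+$,

$$
g(s)\to g_*(s)=\frac{1}{2(\lambda_1^*+\lambda_2^*)}=\frac12\,s^{-1/2}\Big((\alpha+\beta)s+2\sqrt{\alpha\beta s^2+\gamma_*}\Big)^{-1/2}. \tag{13}
$$

The roots are principal, and $g_*$ is outer. By Hurwitz's theorem the zeros $s_j$ leave every compact subset of $\mathbb C_+$. Together with (9), this gives

$$
\sigma_j\to0\quad\text{uniformly over the zeros in any bounded frequency band.} \tag{14}
$$

**Wave numbers.** For $\omega>0$ the roots of $P(\mu,i\omega)=0$ are

$$
\eta_{1,2}^2(\omega)=\frac{\omega^2}{2}\Big(\alpha+\beta\pm\sqrt{(\alpha-\beta)^2+4\gamma/\omega^2}\Big).
$$

Their sum is $(\alpha+\beta)\omega^2$ and their product is $\alpha\beta\omega^2(\omega^2-\omega_c^2)$. We take $\eta_1>0$, and clearly $\eta_1'>0$. For $\omega<\omega_c$ we have $\eta_2^2<0$. For $\omega>\omega_c$ we take $\eta_2>0$. Then $\eta_2/\omega$ is nondecreasing, so $\eta_2'>0$. The same holds for the starred quantities.

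Fix a compact interval $J\subset(0,\infty)\setminus\{\omega_*\}$. In a fixed complex neighborhood of $iJ$, choose the holomorphic branch $\lambda_1(s)=i\eta_1(-is)$. If $J$ lies above $\omega_*$, put $\lambda_2(s)=i\eta_2(-is)$. Otherwise let $\lambda_2$ be the branch that is positive on the imaginary axis. In that neighborhood $\lambda_j-\lambda_j^*=O(\ell^{-2})$, and $\lambda_1\pm\lambda_2$ are bounded away from zero.

A branch $i\eta_j(-is)$ is purely imaginary on $iJ$ and has the derivative $\eta_j'(\omega)>0$ there. Hence, for a small fixed $\delta>0$,

$$
\operatorname{Re}\lambda_j(\sigma+i\omega)\ge c\sigma,\qquad 0\le\sigma\le\delta,\quad\omega\in J,\quad j=1,2. \tag{15}
$$

**Frequencies below the cutoff.** Let $J\subset(0,\omega_*)$, so that we are in regime (A). At a zero of $g$ with $0<\sigma\le\delta$ and $\omega\in J$, formula (8) gives

$$
\frac1{u(\ell\lambda_1)}=V(s),\qquad V=\frac{\lambda_1}{\lambda_2\,u(\ell\lambda_2)}.
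$$

Near $iJ$ we have $\operatorname{Re}\lambda_2\ge c$, so $V$ is holomorphic and uniformly bounded in a fixed neighborhood of $iJ$. It is purely imaginary on the axis, and Cauchy's estimate gives $|\operatorname{Re}V|\le C\sigma$.

On the other hand, $\operatorname{Re}\coth\zeta\ge\tanh\operatorname{Re}\zeta$ in $\mathbb C_+$. By (15), the zero must therefore satisfy

$$
\tfrac12\tanh(c\xi\ell\sigma)\le C\sigma .
$$

Decrease $\delta$ so that $C\delta<1/4$. For large $\ell$ this inequality fails at $\sigma=\delta$, and by concavity it fails on all of $(0,\delta]$. In view of (9) and (14), each band $|\omega|\le\omega_*-\varepsilon$ is eventually free of zeros in $\mathbb C_+$.

**An integral bound above the cutoff.** Now let $J\subset(\omega_*,\infty)$, and put $D=\sinh\ell\lambda_1\,\sinh\ell\lambda_2$. We have $u(\zeta)\to1$ uniformly as $\operatorname{Re}\zeta\to\infty$. By (8) and (15) there is a fixed $R\ge1$ such that

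$$
|g(s)|\ge c,\quad |D(s)|\ge1\qquad\text{for } R/\ell\le\sigma\le\delta,\ \ \omega\in J. \tag{16}
$$

For $\omega_0\in J$, substitute $s=i\omega_0+\zeta/\ell$, and let $F(\zeta)$ stand for either $D$ or $Dg$. In the disc $|\zeta|<4R$ the quantities $\operatorname{Re}(\ell\lambda_j)$ are bounded. Hence $F$ is holomorphic there with $|F|\le C$, and $|F(R)|\ge c$ by (16).

By Jensen's formula, $F$ has a bounded number of zeros in $|\zeta|\le2R$. Divide $F$ by the monic polynomial with these zeros. The quotient is bounded in $|\zeta|\le3R$ by the maximum principle, has no zeros in $|\zeta|\le2R$, and is bounded below in modulus at $\zeta=R$. By Harnack's inequality, the logarithm of its modulus is bounded in $|\zeta|\le R$.

It follows that $\int_{-1}^1\log^2|F(iy)|\,\mathrm dy\le C$. Covering $J$ by $O(\ell)$ intervals of length $2/\ell$, we obtain

$$
\int_J\log^2|g(i\omega)|\,\mathrm d\omega\le C. \tag{17}
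$$

**Averaging above the cutoff.** Define

$$
\phi=\big(\xi\eta_1,\ (1-\xi)\eta_1,\ -\xi\eta_2,\ -(1-\xi)\eta_2\big),\qquad h(x_1,x_2)=\frac{2\sin x_1\sin x_2}{\sin(x_1+x_2)} .
$$

On $J$, formula (8) becomes

$$
g(i\omega)=\frac{\eta_1h(x_1,x_2)+\eta_2h(x_3,x_4)}{2(\eta_1^2-\eta_2^2)},\qquad x=\ell\phi(\omega)\in\mathbb T^4=(\mathbb R/2\pi\mathbb Z)^4. \tag{18}
$$

For $n\in\mathbb Z^4$ we have $n\cdot\phi^*=a_1\eta_1^*-a_2\eta_2^*$, with $a_1=n_1\xi+n_2(1-\xi)$ and $a_2=n_3\xi+n_4(1-\xi)$. This analytic function on $(\omega_*,\infty)$ is either nonconstant or identically zero:

- In regime (A), $\eta_2'$ is unbounded near $\omega_c$ while $\eta_1'$ is bounded. The function is therefore constant only if $a_2=0$, and then also $a_1=0$.
- In regime (B), the function equals $(a_1/c_1-a_2/c_2)\,\omega$.

Let $\mathcal R=\{n\in\mathbb Z^4:n\cdot\phi^*\equiv0\}$. In both regimes, using (11) in the second,

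$$
\mathcal R\ \text{ contains no nonzero vector with nonnegative entries.} \tag{19}
$$

Let $\mathbb X=\{x\in\mathbb T^4: n\cdot x=0\text{ for all }n\in\mathcal R\}$, equipped with its Haar probability measure. The mean of $e^{in\cdot x}$ over $\mathbb X$ is $1$ for $n\in\mathcal R$ and $0$ otherwise.

Take $\varphi\in C(J)$, and recall that $\ell(\phi-\phi^*)\to0$ uniformly on $J$. For $n\in\mathcal R$, the integral $\int_J\varphi\,e^{i\ell n\cdot\phi}\,\mathrm d\omega$ tends to $\int_J\varphi\,\mathrm d\omega$. For $n\notin\mathcal R$ it tends to zero by the Riemann–Lebesgue lemma, since $n\cdot\phi^*$ has finitely many stationary points in $J$. By Weyl's criterion, the pair $(\omega,\ell\phi(\omega))$ becomes equidistributed in $J\times\mathbb X$.

We next find the distribution of the numerator in (18) on $\mathbb X$, for fixed $\omega$. By (19), each of $x_1+x_2$ and $x_3+x_4$ is uniformly distributed on the circle. The singularities of the numerator thus form a null set. The function

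$$
v(q_1,q_2)=\frac{(1-q_1)(1-q_2)}{1-q_1q_2}=2\left(\frac{1+q_1}{1-q_1}+\frac{1+q_2}{1-q_2}\right)^{-1}
$$

has positive real part for $|q_1|,|q_2|<1$. It satisfies $v(0,0)=1$ and $v(e^{-2ix_1},e^{-2ix_2})=ih(x_1,x_2)$.

For $y>0$, expand the bounded holomorphic function

$$
\exp\big(-y\,[\eta_1^*v(q_1,q_2)+\eta_2^*v(q_3,q_4)]\big)
$$

in a power series, and put $q_j=e^{-\varepsilon-2ix_j}$. By (19), every nonconstant monomial has mean zero over $\mathbb X$. Letting $\varepsilon\downarrow0$ and using dominated convergence, we find

$$
\int_{\mathbb X}\exp\big(-iy\,[\eta_1^*h(x_1,x_2)+\eta_2^*h(x_3,x_4)]\big)\,\mathrm dx=e^{-y(\eta_1^*+\eta_2^*)} .
$$

So the expression in square brackets has the centered Cauchy distribution with scale $\eta_1^*+\eta_2^*$. It is nonzero almost everywhere, and the mean logarithm of its modulus is $\log(\eta_1^*+\eta_2^*)$.

The logarithm of the modulus of (18) is therefore continuous almost everywhere with respect to the limit measure. By (17) it is uniformly integrable. Hence $\log|g(i\omega)|$ converges weakly on $J$ to its mean over $\mathbb X$, which is $-\log\big(2(\eta_1^*-\eta_2^*)\big)$.

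By (13), on the other hand, $\log|g_*(i\omega)|=-\log\big(2(\eta_1^*+\eta_2^*)\big)$. The difference is

$$
\Lambda(\omega)=\log\frac{\eta_1^*+\eta_2^*}{\eta_1^*-\eta_2^*}=\operatorname{artanh}\Big(\theta\sqrt{1-\omega_*^2/\omega^2}\Big),\qquad\omega>\omega_*. \tag{20}
$$

We extend $\Lambda$ as an even function that vanishes on $[-\omega_*,\omega_*]$. The results of this section can now be collected.

**Proposition 2.** *Let $\ell\to\infty$ in regime (A), or in regime (B) under condition (11).*

1. *In regime (A), for every $\varepsilon>0$ and all large $\ell$, there are no zeros $s_j$ with $|\omega_j|\le\omega_c-\varepsilon$.*
2. *For every compact interval $J\subset(\omega_*,\infty)$, the zeros with $\omega_j\in J$ satisfy $\sigma_j=O(1/\ell)$, and*

$$
\int_J\varphi(\omega)\log\left|\frac{g(i\omega)}{g_*(i\omega)}\right|\mathrm d\omega\to\int_J\varphi(\omega)\Lambda(\omega)\,\mathrm d\omega\qquad\text{for all }\varphi\in C(J).
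$$

## 4 Distribution of the Zeros and the All-Pass Factor

The ratio $g/g_*$ tends to $1$ inside $\mathbb C_+$, but its logarithmic mean on the imaginary axis stays positive above the cutoff. We now show that the zeros account exactly for this discrepancy. The assumptions of Proposition 2 remain in force.

**The Poisson–Jensen formula.** A nonzero function of class $H^{1/2}$ is the product of a Blaschke product, a singular inner function and an outer function. The singular measure vanishes on every boundary arc across which the function continues meromorphically [12, Ch. II].

Since $sg$ is meromorphic in $\mathbb C$, its singular factor can only be $e^{-as}$ with $a\ge0$. By (8), $sg(s)\to\frac12(\sqrt\alpha+\sqrt\beta)^{-1}$ as $s\to+\infty$, so $a=0$. Put

$$
L=\log|g/g_*|,\qquad \Gamma(s,p)=\log\left|\frac{s+\bar p}{s-p}\right|.
$$

Because $sg_*$ is outer, the factorization gives

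$$
\sum_j\Gamma(s,s_j)=\int_{\mathbb R}\mathcal P(s,\omega)L(i\omega)\,\mathrm d\omega-L(s). \tag{21}
$$

Here $L(s)\to0$ for each $s\in\mathbb C_+$, by (13).

**Passage to the limit.** On the closure of $\mathbb C_+$ in the Riemann sphere, consider the measures

$$
\mathsf N_\ell=\sum_j\Gamma(1,s_j)\,\delta_{s_j},\qquad \mathsf M_\ell=L(i\omega)\,\mathcal P(1,\omega)\,\mathrm d\omega ,
$$

the second of which is carried by the imaginary axis. By (12) and the formula for $g_*$, the positive parts $L^+(i\omega)$ are bounded in the space of square integrable functions with weight $\mathcal P(1,\omega)$. Formula (21) at $s=1$ gives, for the total masses,

$$
\|\mathsf N_\ell\|+\|\mathsf M_\ell^-\|=\|\mathsf M_\ell^+\|-L(1)\le C .
$$

Thus every sequence $\ell\to\infty$ has a subsequence along which $\mathsf N_\ell\to\mathsf N$ and $\mathsf M_\ell\to\mathsf M$ weakly, and along which $\mathsf M_\ell^+$ converges to an absolutely continuous measure. The measure $\mathsf N\ge0$ is carried by the boundary, since the zeros leave compact subsets of $\mathbb C_+$.

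For fixed $s$, the ratio $\Gamma(s,p)/\Gamma(1,p)$ extends continuously to the boundary points $p=i\omega$, including infinity, with the values $\mathcal P(s,\omega)/\mathcal P(1,\omega)$. Passing to the limit in (21), we see that $\mathsf N$ and $\mathsf M$ have the same Poisson integral. Hence $\mathsf N=\mathsf M$.

This common measure is nonnegative and is dominated by the limit of $\mathsf M_\ell^+$. It therefore has no atoms, in particular at $\pm i\omega_*$ or at infinity. By part 1 of Proposition 2, $\mathsf N$ vanishes on $|\omega|<\omega_*$. By part 2 and symmetry, $\mathsf M=\Lambda\,\mathcal P(1,\omega)\,\mathrm d\omega$ on $|\omega|>\omega_*$. The limit does not depend on the subsequence, so

$$
\mathsf N_\ell\to\Lambda(\omega)\,\frac{\mathrm d\omega}{\pi(1+\omega^2)} . \tag{22}
$$

In a bounded frequency band, (14) gives $\Gamma(1,s_j)=\frac{2\sigma_j}{1+\omega_j^2}\,(1+o(1))$ uniformly. Therefore, for $0\le\Omega_1<\Omega_2<\infty$,

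$$
\sum_{\Omega_1\le\omega_j\le\Omega_2}\sigma_j\to\frac1{2\pi}\int_{\Omega_1}^{\Omega_2}\Lambda(\omega)\,\mathrm d\omega . \tag{23}
$$

If $\Omega_1>\omega_*$, the limit is positive and each term is $O(1/\ell)$. The band then contains at least $c\ell$ zeros.

**The all-pass factor.** Define

$$
B_\ell(s)=\prod_j\frac{1-s/s_j}{1+s/\bar s_j}=\prod_j\left(1-\frac{2\sigma_j\,s}{s_j(s+\bar s_j)}\right).
$$

By the factorization above and Proposition 1, $H_2/B_\ell$ is minimum phase and has the same magnitude Bode plot as $H_2$.

Consider regime (A), and let $\mathcal D=\mathbb C\setminus\{i\omega:|\omega|\ge\omega_c\}$. The inequality $\Gamma(1,s_j)\ge2\sigma_j/|1+s_j|^2$, together with (9) and the bound on $\|\mathsf N_\ell\|$, gives $\sum_j\sigma_j/|s_j|^2\le C$. By (14) and part 1 of Proposition 2, the points $s_j$ and $-\bar s_j$ leave every compact subset of $\mathcal D$. On such a subset we thus have $|s+\bar s_j|\ge c|s_j|$, and hence $|B_\ell|\le C$, for all large $\ell$.

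For real $s>0$ the product $B_\ell(s)$ is positive, and (22) gives

$$
\log B_\ell(s)=-\sum_j\Gamma(s,s_j)\to-\int_{\mathbb R}\mathcal P(s,\omega)\Lambda(\omega)\,\mathrm d\omega .
$$

To evaluate the integral, put

$$
B_\infty(s)=\frac{\sqrt{1-\theta^2}\;s+\theta\omega_c}{s+\theta\sqrt{s^2+\omega_c^2}} . \tag{24}
$$

The numerator and denominator have positive real parts in $\mathbb C_+$, so $B_\infty$ is outer. Direct calculation gives $|B_\infty(i\omega)|=1$ for $|\omega|\le\omega_c$, and

$$
|B_\infty(i\omega)|^2=\frac{|\omega|-\theta\sqrt{\omega^2-\omega_c^2}}{|\omega|+\theta\sqrt{\omega^2-\omega_c^2}}=e^{-2\Lambda(\omega)},\qquad|\omega|>\omega_c .
$$

Thus $B_\ell\to B_\infty$ on the positive real axis. By Vitali's theorem the convergence is locally uniform in $\mathcal D$. In particular,

$$
2\sum_j\operatorname{Re}\frac1{s_j}=-B_\ell'(0)\to-B_\infty'(0)=\frac{1-\sqrt{1-\theta^2}}{\theta\omega_c}=\frac{\beta}{\sqrt\gamma}=\sqrt{\frac{\rho_0I}{EA}} .
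$$

This completes the proof of the first main result, which needs no arithmetic condition.

**Proposition 3.** *Fix the cross-section, the material with $c_1<c_2$, and the ratio $\ell_0/\ell\in(0,1)$. Let $m,d,\varkappa\ge0$ be arbitrary. As $\ell\to\infty$, the zeros $s_j\in\mathbb C_+$ of $H_2$ have the following properties.*

1. *They exist for all large $\ell$, and $\min_j|\operatorname{Im}s_j|\to\omega_c$. Each fixed frequency band of positive length above $\omega_c$ contains at least $c\ell$ of them, with $c>0$ depending on the band.*
2. *For $\omega_c\le\Omega_1<\Omega_2<\infty$,*

$$
\sum_{\Omega_1\le\operatorname{Im}s_j\le\Omega_2}\operatorname{Re}s_j\to\frac1{2\pi}\int_{\Omega_1}^{\Omega_2}\operatorname{artanh}\Big(\theta\sqrt{1-\omega_c^2/\omega^2}\Big)\,\mathrm d\omega ,
$$

   *and the corresponding sum over $|\operatorname{Im}s_j|\le\omega_c$ tends to zero.*

3. *The all-pass factor $B_\ell$ of $H_2$ converges to the function (24), uniformly on compact subsets of $\mathbb C_+\cup\{i\omega:|\omega|<\omega_c\}$. Its group delay at zero frequency, $2\sum_j\operatorname{Re}(1/s_j)$, tends to $\sqrt{\rho_0I/(EA)}$.*

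The limiting delay is the time a longitudinal wave needs to travel one radius of gyration of the cross-section. It does not depend on the shear modulus.

**A beam of fixed length.** By (10), the numbers $s_j/T$ are the zeros for a beam of length $T\ell$ in regime (B). In this regime

$$
\Lambda=\operatorname{artanh}\theta=\log\frac{c_2+c_1}{c_2-c_1}
$$

for all $\omega\neq0$. Apply (23) with $\Omega_1=0$ and $\Omega_2=1$ to obtain the asymptotics of the sum of the real parts.

Next apply part 2 of Proposition 2 with $J=[1,2]$. It shows that $\sigma_j\le C$ whenever $T\le\omega_j\le2T$ and $T$ is large. By (9), only finitely many zeros in the upper half-plane remain. We arrive at the second main result.

**Proposition 4.** *Let the beam (1), (2) have any fixed length, and suppose that $c_1<c_2$ and that (11) holds. Then the zeros $s_j\in\mathbb C_+$ of $H_2$ have bounded real parts, and*

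$$
\lim_{T\to\infty}\frac1T\sum_{0<\operatorname{Im}s_j\le T}\operatorname{Re}s_j=\frac1{2\pi}\log\frac{\sqrt E+\sqrt{kG}}{\sqrt E-\sqrt{kG}} . \tag{25}
$$

*In particular, for some $c>0$ and all large $T$, at least $cT$ of them satisfy $0<\operatorname{Im}s_j\le T$.*

**Remark.** Condition (11) cannot be dropped from (25). Take $\xi=1/2$ and $c_2=3c_1$. Then $\mathbb X=\{(3y,3y,-y,-y)\}$, and the limiting expression for $|g/g_*|$ on $\mathbb X$ is

$$
\tfrac12\,|3\tan3y-\tan y|=\frac{4|\sin y|\cos^2y}{|\cos3y|}.
$$

Its logarithm is continuous almost everywhere and has mean $\log4-3\log2+\log2=0$. Condition (11) was used only to obtain this continuity and to compute the mean. The same proof therefore shows that the limit in (25) is $0$ in this case, instead of $\frac{1}{2\pi}\log2$.

## 5 The Euler–Bernoulli Model and the Geometric Curvature Output

In the Euler–Bernoulli model of [3], $\rho\ddot w+EIw''''$ equals the point load at $\ell_0$ given by the right-hand side of (2), and $w=w''=0$ at the ends. The calculation of Section 2 gives, for the output $w''(\ell_0,t)$,

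$$
\tilde H_2=-\frac{\tilde g}{EI(1+Z\tilde g_1)},\qquad \tilde g_1=\frac1{EI}\sum_{n\ge1}\frac{p_n}{\mu_n^2+\gamma s^2},\qquad \tilde g=\sum_{n\ge1}\frac{p_n\mu_n}{\mu_n^2+\gamma s^2}.
$$

Both $s\tilde g_1$ and $s\tilde g$ have positive real parts in $\mathbb C_+$. As in Section 2, it follows that $\tilde H_2$ is outer. This is the usual positivity argument for collocated systems.

Return to the Timoshenko beam. By the first equation of (1), the one-sided values $w''(\ell_0\pm0,t)$ coincide and equal $\psi'+\alpha\ddot w$ at $\ell_0$. The transfer function of this geometric curvature is $H_3=H_2+\alpha s^2H_1$. From (3)–(5),

$$
H_3=-\frac{g_3}{1+Zg_1},\qquad g_3=\frac g{EI}-\alpha s^2g_1=\frac1K\sum_{n\ge1}p_n\big(\mu_n\,r(\mu_n,s)-1\big).
$$

By (6), $\operatorname{Im}g_3\ne0$ whenever $\operatorname{Im}s^2\neq0$, so all zeros of $g_3$ in $\mathbb C_+$ are real. The same formula gives $g_3'(s)<0$ for $s>0$, and $g_3(0)=g(0)/(EI)>0$.

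As $s\to+\infty$, we have $g(s)\to0$. Also $s^2g_1(s)\to+\infty$ by Fatou's lemma, because $s^2r(\mu_n,s)\to1/\alpha$ and $\sum p_n=\infty$. Hence $g_3(s)\to-\infty$, and we obtain the following.

**Proposition 5.** *For every $\ell>0$, $\ell_0\in(0,\ell)$ and $m,d,\varkappa\ge0$, the Euler–Bernoulli transfer function $\tilde H_2$ is minimum phase. The Timoshenko transfer function $H_3$ with the geometric curvature output has exactly one zero in $\mathbb C_+$, and this zero is real and simple.*

## 6 Comparative Analysis of the Three Curvature Outputs

Consider the aluminium beam used for the Bode plots in [3]:

$$
\ell=1.905\ \mathrm m,\quad \ell_0=1.4\ \mathrm m,\quad A=2.25\ \mathrm{cm}^2,\quad I=1.6875\cdot10^{-10}\ \mathrm m^4,
$$

$$
\rho_0=2700\ \mathrm{kg/m^3},\quad E=69\ \mathrm{GPa},\quad G=25.5\ \mathrm{GPa},\quad k=5/6 .
$$

Here $\xi=280/381$ is rational and $c_2/c_1=\sqrt{276/85}$ is irrational, so (11) holds. Thus $\tilde H_2$ has no zeros in $\mathbb C_+$, $H_3$ has one, and $H_2$ has infinitely many, for every choice of the shaker parameters.

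The constant in (25) is approximately $0.1991$. The cutoff frequency is about $516$ kHz, and by (9) all right half-plane zeros of $H_2$ lie above $364$ kHz. This is consistent with the agreement of the two models below $50$ Hz reported in [3].

Table 1 evaluates the long-beam formula (20) for this material, for which $\theta\approx0.8486$. The first row of values is the limiting sum of the real parts of the zeros per unit angular frequency. The second is the amount by which the mean line of the magnitude plot of $g$ lies above that of the infinite beam, $g_*$. The mean-value rule for driving-point responses [9] would predict no such gap.

**Table 1.** Values of the limit formula (20).

| $\omega/\omega_c$ | $1$ | $1.1$ | $1.5$ | $2$ | $5$ | $\infty$ |
|---|---|---|---|---|---|---|
| $\Lambda/2\pi$ | 0 | 0.059 | 0.119 | 0.149 | 0.190 | 0.199 |
| $20\Lambda/\log10$, dB | 0 | 3.2 | 6.5 | 8.2 | 10.4 | 10.9 |

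For this cross-section, the limiting delay in Proposition 3 is about $0.17\ \mu\mathrm s$.

## 7 Conclusion

Placing the curvature sensor at the actuator makes the Euler–Bernoulli model minimum phase. For the Timoshenko model with $c_1<c_2$, the geometric curvature has a single right half-plane zero. The mechanical curvature of a long or nonresonant beam has many, and their real parts obey limit laws that do not depend on the actuator or its position. No tuning of the mass, spring or local damper moves these zeros.

The results concern the mathematical model, whose physical accuracy above the cutoff frequency is debated [13]. They are relevant to any method that uses the whole transfer function, such as inner–outer factorization, exact inversion, or reconstruction of the phase from the magnitude.

For resonant beams of a given length, we have not determined whether $H_2$ always has right half-plane zeros. The effects of distributed damping and of other boundary conditions also remain open.

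## References

1. Maslen, E.H.: Positive real zeros in flexible beams. Shock and Vibration **2**(6) (1995). doi: 10.3233/SAV-1995-2601
2. Curtain, R., Morris, K.: Transfer functions of distributed parameter systems: A tutorial. Automatica **45**, 1101–1116 (2009)
3. Zuyev, A., Kalosha, J.: Frequency-domain analysis of controlled Euler–Bernoulli and Timoshenko beams with attached masses. arXiv:2507.22147 (2025)
4. Lenci, S., Clementi, F., Rega, G.: Comparing nonlinear free vibrations of Timoshenko beams with mechanical or geometric curvature definition. Procedia IUTAM **20**, 34–41 (2017)
5. Zuyev, A., Kalosha, J.: Analytical and reduced-order modeling of a Timoshenko beam with point actuation. arXiv:2607.15802 (2026)
6. Traill-Nash, R.W., Collar, A.R.: The effects of shear flexibility and rotatory inertia on the bending vibrations of beams. The Quarterly Journal of Mechanics and Applied Mathematics **6**, 186–222 (1953)
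7. Guiver, C., Opmeer, M.R.: Non-dissipative boundary feedback for Rayleigh and Timoshenko beams. Systems & Control Letters **59**(9), 578–586 (2010)
8. Jessen, B., Tornehave, H.: Mean motions and zeros of almost periodic functions. Acta Mathematica **77**, 137–279 (1945)
9. Skudrzyk, E.: The mean-value method of predicting the dynamic response of complex vibrators. Journal of the Acoustical Society of America **67**, 1105–1135 (1980)
10. Tohyama, M., Lyon, R.H., Koike, T.: Reverberant phase in a room and zeros in the complex frequency plane. Journal of the Acoustical Society of America **89**, 1701–1707 (1991)
11. Aizenman, M., Warzel, S.: On the ubiquity of the Cauchy distribution in spectral problems. Probability Theory and Related Fields **163**, 61–87 (2015)
12. Garnett, J.B.: Bounded Analytic Functions. Revised first edition. Springer, New York (2007)
13. Stephen, N.G.: The second spectrum of Timoshenko beam theory: Further assessment. Journal of Sound and Vibration **292**, 372–389 (2006)
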